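# Quotiented Syntax and the Effects that Traverse It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decorated traversable monads (DTMs) support generic reasoning about raw syntax with binders. Since they distribute over every applicative functor, they cannot identify terms such as $p\mid q$ and $q\mid p$. The natural remedy is to admit fewer applicatives. We determine what this remedy can achieve, working with functors on nonempty sets. The classes of applicatives whose traversals descend to a quotient of syntax are exactly the equational classes that contain the identity and are closed under composition. Our main theorem is a dichotomy for these classes. Either the class satisfies a *collision law*, an equation saying that $n$ runs of one computation never return $n$ distinct values, or it is one of just four classes, cut out by commutativity and affineness. For every class, on either side of the dichotomy, we prove that its DTMs are exactly the substructures of quotients of term syntax. Substructures are needed in general, because of a Frobenius phenomenon. For the four classes they are not, and the traversable functors are equivalent to nonempty signatures, species, nominal sets, and an ordered analogue of nominal sets.

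## 1 Introduction

Dunn, Tannen and Zdancewic [4] describe first-order syntax by three interacting structures. A monad provides substitution, a decoration records the binders above each variable, and a traversal runs an effectful computation at each variable. The traversal must accept every applicative functor, and this puts the occurrences in a fixed order. Many languages, process calculi above all, are studied modulo equations that destroy that order. The authors of [4] close by suggesting that one traverse such syntax with commutative applicatives only.

Behind this suggestion is a general trade: each equation imposed on syntax costs some effects. One would like to know which classes of effects can remain, which equations each class allows, and what the DTM axioms describe once they are restricted to such a class. The familiar classes come from the structural rules of exchange, weakening and contraction. However, a law about effects may mention arbitrary functions on values, so there is no evident reason for the possibilities to be limited to these. Indeed they are not (Section 5.4). We show that all the other possibilities share one defect: their effects cannot supply arbitrarily many distinct names.

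**Contributions.** Call a class of applicatives a *doctrine* if it is defined by equations, contains the identity functor, and is closed under composition.

- The doctrines are exactly the classes of applicatives that traverse some quotient of syntax (Theorem 3.7).
- Every doctrine either satisfies a collision law or is one of four *structural* doctrines: all, commutative, affine, or affine commutative applicatives (Theorem 4.2). Consequently, if an applicative satisfies no collision law, the theories it traverses depend only on whether it is commutative and whether it is affine. We describe these theories syntactically (Corollary 4.6).
- Over any doctrine, traversable functors are subquotients of finitary containers (Theorem 5.3), and DTMs are subquotients of term syntax (Theorem 5.6). Quotients suffice for the structural doctrines, whose categories of traversable functors we identify (Theorem 5.7). They do not suffice in general (Theorem 5.8).

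The last item extends the representation theorem for traversals [1, 13] from the class of all applicatives to every doctrine.

**Layout.** Section 2 sets up syntax modulo equations. Section 3 introduces doctrines, and Section 4 proves the dichotomy. Section 5 contains the representation theorems. Section 6 discusses earlier work, and Section 7 lists what remains open.

Throughout, functors are endofunctors of the category of *nonempty* sets, unless another type is given. Applicatives and monads on $\mathbf{Set}$ restrict to this category, and raw syntax is always used with a nonempty set of variables. Our results therefore say nothing about values at $\varnothing$. We assume choice, so all functors preserve injections and surjections. A tuple $a\in A^n$, where $n\ge 0$, is regarded as a function on $\{1,\dots,n\}$, and we write $fa$ and $a\theta$ for its composites with other functions.

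## 2 First-order Syntax Modulo Equations

### 2.1 Applicatives

**Definition 2.1** ([18]). An *applicative* is a functor $F$ with an element $e\in F\mathbf 1$ and a natural operation $\otimes:FX\times FY\to F(X\times Y)$ that is associative with unit $e$. The *lift* of $k:X_1\times\dots\times X_n\to X$ is
$$k^F(x_1,\dots,x_n)=Fk\,(x_1\otimes\dots\otimes x_n).$$
An *applicative morphism* is a natural transformation that commutes with lifts. We call $F$ *commutative* if $x\otimes y=F(\mathrm{swap})(y\otimes x)$ always holds, and *affine* if $F\mathbf 1=\{e\}$.

Applicatives are closed under products and composition, and
$$(k\circ(k_1\times\dots\times k_n))^F=k^F\circ(k_1^F\times\dots\times k_n^F),\qquad k^{FG}=(k^G)^F. \tag{2.1}$$
An argument of a function is *essential* if changing it alone can change the value. For commutative $F$, lifting commutes with permuting arguments. For affine $F$, it commutes with deleting inessential arguments.

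**Example 2.2.** We will use the following applicatives.

- The identity $\mathrm{Id}$, and its powers, the readers $R_IX=X^I$.
- The constant functor $C_M$ on a monoid $M$. Every lift is multiplication.
- The functor $P$ of nonempty finite subsets, with $k^P(U_1,\dots,U_n)=k(U_1\times\dots\times U_n)$. It is affine and commutative.
- The functor $O$ of nonempty lists without repetitions. Mapping keeps first occurrences, and $\otimes$ is the lexicographic product. It is affine and not commutative.

### 2.2 Terms and Theories

Fix a monoid $W$ of binding contexts. For de Bruijn indices, $W$ is the additive monoid $\mathbb N$.

A *signature* $\Sigma$ is a set of symbols, each with an arity $(w_1,\dots,w_n)\in W^n$. The *weight* $w_i$ records what the symbol binds in its $i$th argument. Let $T_\Sigma A$ be the set of terms with leaves in $A$. Every term is uniquely $s(a)$, where $s$ is a *shape* with $n$ leaves and $a\in A^n$. The weight of a leaf is the product of the weights on the path to it from the root. If the leaves of $s$ have weights $w_1,\dots,w_n$, and $f:A\to FB$, put
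$$\mathrm{dec}\,s(a)=s((w_1,a_1),\dots,(w_n,a_n)),\qquad \mathrm{trav}_Ff\,(s(a))=s^F(fa).$$
On the right, $s$ is read as a function $B^n\to T_\Sigma B$. With substitution, these operations make $T_\Sigma$ a DTM in the sense of [4]. The axioms are recalled in Section 5.

**Definition 2.3.** A *theory* $E$ is a family of congruences $\equiv$ on the algebras $T_\Sigma A$ that is closed under substitution. Write $T_E$ for the quotient monad, and $[s]:B^n\to T_EB$ for the function induced by a shape.

- $E$ is *scoped* if $u\equiv v$ implies $\mathrm{dec}\,u\equiv\mathrm{dec}\,v$.
- $F$ *traverses* $E$ if $s(a)\equiv s'(a')$ implies $[s]^F(fa)=[s']^F(fa')$ for every $f:A\to FB$.

We write $\mathrm{App}(E)$ for the class of applicatives that traverse $E$.

These conditions say that $\mathrm{dec}$ and $\mathrm{trav}_F$ descend to $T_E$.

If $X$ is a $\Sigma$-algebra, lifting its operations makes $FX$ a $\Sigma$-algebra. By (2.1), the value of $s(a)$ under $f:A\to FX$ is $(s_X)^F(fa)$, where $s_X:X^n\to X$ interprets $s$.

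**Lemma 2.4.** *The following are equivalent:*

1. *$F$ traverses $E$;*
2. *$FX$ satisfies $E$ whenever $X$ does;*
3. *every algebra $F(T_EB)$ satisfies $E$.*

*Proof.* For (1)⇒(2), let $\alpha:T_EX\to X$ be evaluation. Then $F\alpha([s]^F(fa))=(s_X)^F(fa)$. The implication (2)⇒(3) is immediate. For (3)⇒(1), note that $[s]^F(fa)$ is the value of $s(a)$ in $F(T_EB)$ under $F(\mathrm{ret})\circ f$. ∎

**Example 2.5.** Consider process terms with parallel composition $\mid$, choice $+$ and replication $!$. Every commutative applicative traverses the theory of associativity and commutativity of $\mid$ and $+$.

Now add $p+p\equiv p$ or ${!p}\equiv p\mid{!p}$. Congruent terms still have the same variables. Take $U=\{a,b\}$ in the free algebra. Then $U+U$ contains $a+b\notin U$, and $U\mid{!U}$ contains $a\mid{!b}\notin{!U}$. So $P$ traverses neither extension. Corollary 4.6 will turn this single failure into a restriction on all applicatives.

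## 3 Doctrines of Effects

**Definition 3.1.** An *expression* over sets $A,B,X$ is a pair $(a,k)$ with $a\in A^n$ and $k:B^n\to X$. Its *value* in an applicative $F$ under $f:A\to FB$ is $k^F(fa)$. A *law* $(a,k)=(a',k')$ is a pair of expressions over the same sets. It *holds* in $F$ if the two values agree under every $f$.

A *doctrine* is a class of applicatives that is defined by a class of laws, contains $\mathrm{Id}$, and is closed under composition. A *law of* a doctrine is any law that holds in all its members.

Using one type $B$ for all variables loses nothing, since finitely many nonempty sets are retracts of a common set. Laws are preserved by products, so every doctrine contains the readers and the terminal applicative $C_{\mathbf 1}$. We call a doctrine commutative or affine if all its members are.

**Example 3.2.** The *structural doctrines* are the classes $\mathsf{All}$, $\mathsf{Com}$, $\mathsf{Aff}$ and $\mathsf{AffCom}$ of all, commutative, affine, and affine commutative applicatives. They are distinct, because $O$ is affine but not commutative, while $C_{(\mathbb N,+)}$ is commutative but not affine.

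**Example 3.3.** Let $\mathbf M$ be a variety of monoids. Define $\mathcal D_{\mathbf M}$ by all laws $(a,k)=(a',k')$ that hold in $\mathrm{Id}$ and for which the words $a,a'$ form an identity of $\mathbf M$. If $G$ satisfies such a law, then $(a,k^G)=(a',k'^G)$ is again such a law. By (2.1), $\mathcal D_{\mathbf M}$ is therefore a doctrine. It contains $C_M$ exactly when $M\in\mathbf M$. Thus there are at least as many doctrines as varieties of monoids.

Fix a doctrine $\mathcal V$. Let $\Phi_{A,B}X$ be the set of expressions over $A,B,X$ modulo the laws of $\mathcal V$, and write $[a,k]$ for a class. For $v\in A$, put $\eta v=[v,\mathrm{id}]\in\Phi_{A,B}B$. This is the free applicative of [2, 13], taken relative to $\mathcal V$.

**Lemma 3.4.** *$\Phi=\Phi_{A,B}$ is an applicative in $\mathcal V$, and $[a,k]=k^\Phi(\eta a)$. For $F\in\mathcal V$ and $f:A\to FB$, evaluation under $f$ is an applicative morphism $\hat f:\Phi\to F$ with $\hat f\eta=f$.*

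*Proof.* Expressions form an applicative. A function acts by postcomposition, and $\otimes$ concatenates the words and takes the product of the functions. Evaluation preserves this structure by (2.1). By definition, $\Phi$ is the quotient by the intersection of the kernels of all evaluations in members of $\mathcal V$. So it is an applicative, and the morphisms $\hat f$ are jointly injective. Hence $\Phi$ satisfies every law of $\mathcal V$. ∎

Closure under composition lets us replace the values in a law by names for those values. Given $k:B^n\to X$ and a set $N$, define
$$k^\sharp:N^n\to(B^N\to X),\qquad k^\sharp(c)(g)=k(gc).$$

**Lemma 3.5** (Naming). *If $(a,k)=(a',k')$ is a law of $\mathcal V$, then so is $(a,k^\sharp)=(a',k'^\sharp)$, for every $N$.*

*Proof.* Let $I=B^N$, and let $\mathrm{ev}:N\to B^I$ be evaluation. Given $F\in\mathcal V$ and $f:A\to FN$, apply the law in $FR_I$ under $F(\mathrm{ev})\circ f$. ∎

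Next we build syntax from a doctrine. Let $\Sigma_B$ have one symbol for each finitary operation on $B$, with all weights equal to the unit of $W$. Let $E_B$ consist of the equations true in the algebras $FB$ for all $F\in\mathcal V$.

**Lemma 3.6.** *Evaluation under $\eta$ is an isomorphism of algebras $T_{E_B}A\cong\Phi_{A,B}B$. The theory $E_B$ is scoped, and $\mathcal V\subseteq\mathrm{App}(E_B)$.*

*Proof.* Evaluation sends $s(a)$ to $[a,s_B]$. It is surjective, and its kernel is $E_B$. For $G\in\mathcal V$, the algebra $G(T_{E_B}A)$ is $(G\Phi_{A,B})B$. This satisfies $E_B$ because $G\Phi_{A,B}\in\mathcal V$, so Lemma 2.4 applies. With unit weights, $\mathrm{dec}$ is a renaming of variables, so $E_B$ is scoped. ∎

**Theorem 3.7.** *Every class $\mathrm{App}(E)$ is a doctrine. Every doctrine is $\mathrm{App}(E)$ for some scoped theory $E$.*

*Proof.* Definition 2.3 describes $\mathrm{App}(E)$ by laws. Condition (2) of Lemma 2.4 holds for $\mathrm{Id}$ and is preserved by composition.

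Given $\mathcal V$, let $\mathcal V'=\mathrm{App}(E_{\mathbb N})$. This is a doctrine containing $\mathcal V$. We show that it satisfies every law of $\mathcal V$.

The algebra $\mathbb N$ satisfies $E_{\mathbb N}$, so $F\mathbb N$ does too for $F\in\mathcal V'$. Thus $\mathcal V'$ satisfies the laws of $\mathcal V$ with $B=X=\mathbb N$. The same follows for $B=\mathbb N$ and arbitrary $X$, because the two functions in a law then have countable images and functors preserve injections.

Now take any law $(a,k)=(a',k')$ of $\mathcal V$. Naming it with $N=\mathbb N$ gives a law of $\mathcal V$, and hence of $\mathcal V'$. Naming again, in $\mathcal V'$ and with $N=B$, gives the law $(a,k^{\sharp\sharp})=(a',k'^{\sharp\sharp})$, where
$$k^{\sharp\sharp}(b)(h)(g)=k(ghb)\qquad(h:B\to\mathbb N,\ g:\mathbb N\to B).$$
For any two tuples in $B$, some composite $gh$ fixes all their entries. So the assignments $k^{\sharp\sharp}(b)\mapsto k(b)$ and $k'^{\sharp\sharp}(b')\mapsto k'(b')$ are jointly well defined. Extend them to a function $\rho$. Applying $F\rho$ to the last law recovers the original one in each $F\in\mathcal V'$. ∎

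## 4 The Dichotomy

Let $\mathrm{distinct}_n:N^n\to\{\top,\bot\}$ test whether its arguments are pairwise distinct, and let $\bot_n$ be the constantly false function of $n$ arguments.

**Definition 4.1.** For $n\ge2$, an applicative $F$ satisfies the $n$th *collision law* if, for all $N$ and $x\in FN$,
$$\mathrm{distinct}_n^F(x,\dots,x)=\bot_n^F(x,\dots,x).$$
It is *name-supplying* if it satisfies no collision law.

The law says that testing $n$ runs of $x$ for distinctness is the same as performing the runs and answering "no". Readers, writers, exceptions and constant applicatives satisfy it for $n=2$. The functor $P$ is name-supplying, as $x=\{1,\dots,n\}$ shows. So are lists, probability distributions, and the state monad on a counter.

**Theorem 4.2** (Dichotomy). *For every doctrine $\mathcal V$, exactly one of the following holds:*

1. *$\mathcal V$ is one of $\mathsf{All}$, $\mathsf{Com}$, $\mathsf{Aff}$, $\mathsf{AffCom}$;*
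2. *for some $n$, all members of $\mathcal V$ satisfy the $n$th collision law.*

*The first case holds if and only if $P\in\mathcal V$.*

### 4.1 Proof of the Dichotomy

We need to record which names a computation has returned. There are two ways to do this, and one of them is always available.

**Recording by dependence.** For $\kappa:B^N\to X$, let $\mathrm{supp}\,\kappa\subseteq N$ be its set of essential coordinates. Then
$$\mathrm{supp}\,k^\sharp(c)\subseteq\{c_1,\dots,c_n\}, \tag{4.1}$$
with equality if $c$ is injective and all arguments of $k$ are essential. In an affine doctrine, the second condition can be arranged by deleting arguments.

**Recording in a monoid.** Suppose $\mathcal V$ is not affine. Choose $G\in\mathcal V$ and $\mu\neq1$ in the monoid $M=G\mathbf 1$. Then $C_M=G\circ C_{\mathbf 1}$ lies in $\mathcal V$, and so does each power $C_{M^N}$. For $v\in N$, let $\mu_v\in M^N$ be $\mu$ at $v$ and $1$ elsewhere. Writing $\mathrm{supp}$ for the set of coordinates different from $1$, we have
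$$\mathrm{supp}(\mu_{c_1}\cdots\mu_{c_n})\subseteq\{c_1,\dots,c_n\}, \tag{4.2}$$
with equality if $c$ is injective.

**Lemma 4.3** (Collision). *If $P\notin\mathcal V$, then $\mathcal V$ satisfies a collision law.*

*Proof.* Some law $(a,k)=(a',k')$ of $\mathcal V$ fails in $P$. After exchanging its sides if necessary, there are $f:A\to PB$ and $z\in k^P(fa)\setminus k'^P(fa')$. Let $n$ and $m$ be the lengths of $a$ and $a'$. For $v\in A$ choose $r_v:B\to B$ with image $f(v)$. Let $p(b)$ be the truth value of
$$k(r_{a_1}b_1,\dots,r_{a_n}b_n)=z.$$
Then $p$ is somewhere true, while the corresponding test for $k'$ is always false.

For $F\in\mathcal V$ and $y\in FB$, apply the law under $v\mapsto Fr_v(y)$ and test for $z$. This gives $p^F(y,\dots,y)=\bot_m^F(y,\dots,y)$. Mapping both sides by the constantly false function shows that $m$ may be replaced by $n$. Hence
$$p^F(y,\dots,y)=\bot_n^F(y,\dots,y) \tag{4.3}$$
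is a law of $\mathcal V$. Taking $F=\mathrm{Id}$ shows that $p$ is false on the diagonal. Since it is somewhere true, it has at least two essential arguments.

Suppose $\mathcal V$ is affine. Delete the inessential arguments of $p$ from both sides of (4.3), so that all $n\ge2$ remaining arguments are essential. Apply Lemma 3.5, and then the test $|\mathrm{supp}\,\kappa|=n$. By (4.1), this sends $p^\sharp(c)$ to $\mathrm{distinct}_n(c)$, and it sends $\bot_n^\sharp(c)$ to $\bot$. The result is the collision law.

Suppose $\mathcal V$ is not affine. Let $x\in FN$ and $I=B^N$. Apply (4.3) in $F\circ(C_{M^N}\times R_I)$ to the image of $x$ under $v\mapsto(\mu_v,\mathrm{ev}\,v)$. It says that the functions
$$c\mapsto(\mu_{c_1}\cdots\mu_{c_n},\ p^\sharp(c))\qquad\text{and}\qquad c\mapsto(\mu_{c_1}\cdots\mu_{c_n},\ \bot_n^\sharp(c))$$
have the same lift at $(x,\dots,x)$. Test whether the first component has support of size $n$ and the second is somewhere true. The function $p^\sharp(c)$ is somewhere true whenever $c$ is injective. By (4.2), the test therefore turns the two functions into $\mathrm{distinct}_n$ and $\bot_n$. ∎

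If $\mathcal V$ is affine, call an expression *reduced* when all arguments of its function are essential. If $\mathcal V$ is not affine, call every expression reduced.

**Lemma 4.4** (Matching). *Suppose $P\in\mathcal V$, and let $(a,k)=(a',k')$ be a law of $\mathcal V$ with both sides reduced. Then $a$ and $a'$ have the same length, and there is a permutation $\theta$ with*
$$a'=a\theta,\qquad k(b)=k'(b\theta)\ \text{ for all }b.$$
*Unless $\mathcal V$ is commutative, $\theta$ can be taken to be the identity.*

*Proof.* Let $n$ and $m$ be the lengths of $a$ and $a'$.

*Separating the variables.* Put $V=\{1,\dots,n\}+A$. Define $\pi:V\to A$ by $\pi i=a_i$ and by the identity on $A$. Its fibres are finite and nonempty. Apply the law in $P\circ\Phi_{V,B}$, assigning to each variable the image of its fibre under $\eta$. The left side contains $[(1,\dots,n),k]$, so the right side does too. Hence there is $\theta\in V^m$ with $\pi\theta=a'$ such that
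$$((1,\dots,n),k)=(\theta,k') \tag{4.4}$$
is a law of $\mathcal V$. In $\mathrm{Id}$, it says that $k(b_1,\dots,b_n)=k'(b\theta)$ for all $b\in B^V$.

*The tuple $\theta$ is a permutation of $(1,\dots,n)$.* If $\mathcal V$ is affine, each $i\le n$ is essential for $k$ and so occurs in $\theta$. Thus $m\ge n$. By symmetry $m=n$, and the claim follows.

If $\mathcal V$ is not affine, evaluate (4.4) in $P\circ C_{M^{\mathbb N}}$. This is the constant applicative on the monoid $P(M^{\mathbb N})$. Assign $U=\{\mu_0,\dots,\mu_{n+m}\}$ to one variable and the unit to all others. For $j\le n+m$, the largest support of an element of $U^j$ has size $j$. So the chosen variable occurs equally often on the two sides, and the claim follows again.

*If $\theta$ is not the identity, $\mathcal V$ is commutative.* For each $N$ there is a law
$$((1,\dots,n),q)=(\theta,q')$$
of $\mathcal V$ in which $q$ and $q'$ both send an injective tuple in $N^n$ to its set of entries. In the affine case, apply Lemma 3.5 to (4.4) and then take supports, using (4.1). Otherwise evaluate (4.4) in $F\circ C_{M^N}$ after mapping each variable by $v\mapsto\mu_v$, and take supports, using (4.2).

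Now let $F\in\mathcal V$ and $x_i\in FX_i$, and take $N=X_1+\dots+X_n$. A tuple in $X_1\times\dots\times X_n$ is injective in $N$ and can be recovered from its set of entries. The last law therefore says that $x_1\otimes\dots\otimes x_n$ is obtained from $x_{\theta1}\otimes\dots\otimes x_{\theta n}$ by reordering components. Choose two indices that $\theta$ lists out of order, and take every other $x_i$ to be $e\in F\mathbf 1$. What remains is commutativity. ∎

*Proof of Theorem 4.2.* The structural doctrines contain $P$, which is name-supplying, so the cases are exclusive. If $P\notin\mathcal V$, apply Lemma 4.3.

If $P\in\mathcal V$, let $\mathcal V'$ be the least structural doctrine containing $\mathcal V$. It is affine or commutative exactly when $\mathcal V$ is. Over $\mathcal V'$, each law of $\mathcal V$ is equivalent to a law with reduced sides. By Lemma 4.4 the two sides are then identical, or they differ by a permutation and $\mathcal V'$ is commutative. In either case the law holds in $\mathcal V'$. Hence $\mathcal V'=\mathcal V$. ∎

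### 4.2 Which Equations Can Be Traversed

Let $\mathcal V$ be structural. An equation between terms is *$\mathcal V$-linear* if:

- no variable occurs twice on the same side;
- the sides have the same variables, unless $\mathcal V$ is affine;
- the common variables occur in the same order, unless $\mathcal V$ is commutative.

Such an equation is *scope-preserving* if each common variable has the same weight on both sides.

**Theorem 4.5.** *Let $\mathcal V$ be structural. A theory $E$ is scoped and satisfies $\mathcal V\subseteq\mathrm{App}(E)$ if and only if it is generated by scope-preserving $\mathcal V$-linear equations.*

*Proof.* Suppose $E$ is so generated. In an algebra satisfying $E$, the two shapes of a generating equation denote the same function, up to deletions and permutations of arguments that $\mathcal V$ allows. These commute with lifting, so Lemma 2.4 gives $\mathcal V\subseteq\mathrm{App}(E)$.

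To see that $E$ is scoped, consider a rewrite from $C[u\sigma]$ to $C[v\sigma]$ by a generating equation. Let $w$ be the weight of the hole, and $w_y$ the weight of the variable $y$ in $u$ or $v$. Let $\sigma'(y)$ be $\mathrm{dec}\,\sigma(y)$ with its labels multiplied on the left by $ww_y$. The two decorated terms are $C'[u\sigma']$ and $C'[v\sigma']$ for a common context $C'$, so they are congruent.

Conversely, let $u\equiv v$, and write $\mathrm{dec}\,u=s(a)$ and $\mathrm{dec}\,v=s'(a')$. These terms are congruent. Hence $(a,[s])=(a',[s'])$ is a law of $\mathcal V$, with $B=\mathbb N$ and $X=T_E\mathbb N$. Reduce both sides and apply Lemma 4.4. It matches the retained leaves of $s$ with those of $s'$, and matched leaves carry the same weight and variable.

Put a new common variable at each matched pair, and further distinct variables at the deleted leaves. The identity between functions in Lemma 4.4 shows that the resulting equation belongs to $E$. It is scope-preserving and $\mathcal V$-linear, and $u\equiv v$ is an instance of it. ∎

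**Corollary 4.6.** *Let $E$ be any theory.*

1. *Let $F$ be name-supplying, and let $\mathcal V$ be the least structural doctrine containing $F$. Then $F$ traverses $E$ if and only if $E$ is generated by $\mathcal V$-linear equations.*
2. *If $E$ is not generated by $\mathsf{AffCom}$-linear equations, there is a single $n$ such that every applicative traversing $E$ satisfies the $n$th collision law.*

*Proof.* Weights play no role here, so take $W$ trivial. If the doctrine $\mathrm{App}(E)$ contains $F$, it is structural by Theorem 4.2, and so contains $\mathcal V$. Part (1) now follows from Theorem 4.5. In part (2), that theorem shows that $\mathrm{App}(E)$ does not contain $\mathsf{AffCom}$, so it is not structural. ∎

Thus $\mathsf{Com}$ is the largest possible class for associative and commutative parallel composition: its class is a structural doctrine containing $\mathsf{Com}$, and it excludes the constant applicative on a noncommutative monoid. Once idempotent choice or replication is added as in Example 2.5, no name-supplying applicative can traverse the syntax.

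## 5 Representation Theorems

We now reverse direction. We start from the axioms, restricted to an arbitrary doctrine $\mathcal V$, and recover syntax.

### 5.1 Traversable Functors

**Definition 5.1.** A *$\mathcal V$-traversable functor* is a functor $T$ with natural transformations $\mathrm{dist}_F:TF\to FT$ for $F\in\mathcal V$. Writing $\mathrm{trav}_Ff=\mathrm{dist}_F\circ Tf$, we require
$$\mathrm{trav}_{\mathrm{Id}}\,g=Tg,\qquad F(\mathrm{trav}_G\,g)\circ\mathrm{trav}_Ff=\mathrm{trav}_{FG}(Fg\circ f),\qquad \phi\circ\mathrm{trav}_Ff=\mathrm{trav}_G(\phi\circ f)$$
for all $F,G\in\mathcal V$ and applicative morphisms $\phi:F\to G$. A *morphism* is a natural transformation that commutes with all traversals.

These are the usual laws [14], with a restricted range of applicatives. A *finitary container* is a coproduct of functors $(-)^n$, each traversed by $a\mapsto fa_1\otimes\dots\otimes fa_n$. A morphism $\ell:(-)^n\to T$ is thus a natural transformation with
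$$\mathrm{trav}_Ff\,(\ell(a))=\ell^F(fa). \tag{5.1}$$
Embeddings and quotients below are injective and surjective morphisms.

**Lemma 5.2.** *Suppose $P\in\mathcal V$. Let $T\subseteq Q$ be an embedding and $\ell:(-)^n\to Q$ a morphism. If one value $\ell(a)$ lies in $T$, then all values of $\ell$ do.*

*Proof.* Given $b\in B^n$, choose $U\in PB$ containing its entries, and let $f$ be constantly $U$. The set $\mathrm{trav}_Pf\,(\ell(a))$ is contained in $TB$. By (5.1) it contains $\ell(b)$. ∎

**Theorem 5.3.** *Every $\mathcal V$-traversable functor $T$ is finitary and embeds into a $\mathcal V$-traversable quotient of a finitary container. If $\mathcal V$ is structural, $T$ is itself such a quotient.*

*Proof.* For sets $B,X$ put $Q_{B,X}A=\Phi_{A,B}X$. This is a quotient of the container whose shapes are the functions $k:B^n\to X$. We check that the traversal descends. For $F\in\mathcal V$ and $f:A\to FA'$, the applicative $F\Phi_{A',B}$ lies in $\mathcal V$. Lemma 3.4 gives the well-defined map
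$$\widehat{F\eta\circ f}:\Phi_{A,B}X\to F\Phi_{A',B}X,\qquad [a,k]\mapsto[-,k]^F(fa).$$
This is exactly the formula for the descended $\mathrm{trav}_Ff$.

Define $\gamma=\mathrm{trav}_{\Phi_{A,B}}\,\eta:TA\to Q_{B,TB}A$. The third law of Definition 5.1 gives
$$\hat f\circ\gamma=\mathrm{trav}_Ff\qquad(F\in\mathcal V,\ f:A\to FB). \tag{5.2}$$
For $f:A\to FA'$, equation (5.2) and the second law give
$$\widehat{F\eta\circ f}\circ\gamma=\mathrm{trav}_{F\Phi_{A',B}}(F\eta\circ f)=F\gamma\circ\mathrm{trav}_Ff.$$
So $\gamma$ is a morphism; its naturality is the case $F=\mathrm{Id}$.

If $\gamma t=[a,k]$, then (5.2) gives $Tg\,(t)=k(ga)$ for every $g:A\to B$. Take $B=A$, and let $g$ retract onto a finite set containing the entries of $a$. Then $Tg\,(t)=k(a)=t$. So $T$ is finitary.

It follows that the maps $Tg$, for $g:A\to\mathbb N$, are jointly injective. Indeed, two elements come from a common finite subset of $A$, on which $g$ can be chosen injective. By (5.2), $\gamma$ is therefore injective for $B=\mathbb N$.

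Finally, if $P\in\mathcal V$, Lemma 5.2 shows that the image of $\gamma$ is a union of images of the morphisms $[-,k]$. These exhibit $T$ as a quotient of a container. ∎

**Example 5.4.** For the trivial variety, Example 3.3 gives the least doctrine $\mathcal D$, defined by all laws that hold in $\mathrm{Id}$. Any finitary functor is a quotient of a container as a functor. Each identification made by the quotient is a law holding in $\mathrm{Id}$, so the $\mathcal D$-traversal descends. This traversal is unique: $\gamma t$ is determined by its values $Tg\,(t)$ in $\mathrm{Id}$, and it determines every traversal of $t$ by (5.2). Thus the $\mathcal D$-traversable functors are exactly the finitary functors, that is, the nonempty presheaves of [6] restricted to nonempty contexts.

### 5.2 Decorated Traversable Monads

A *$\mathcal V$-traversable monad* is a monad $Q$ with a $\mathcal V$-traversal satisfying
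$$\mathrm{dist}_F\circ\mathrm{ret}=F\,\mathrm{ret},\qquad \mathrm{dist}_F\circ\mathrm{join}=F\,\mathrm{join}\circ\mathrm{dist}_F\circ Q\,\mathrm{dist}_F. \tag{5.3}$$
For such a monad, the functor $Q^WA=Q(W\times A)$ carries four operations:

- $\mathrm{ret}$ sends $a$ to $\mathrm{ret}(1,a)$;
- $\mathrm{join}$ multiplies each outer label on the left into the labels below it, and then joins in $Q$;
- $\mathrm{dec}$ maps each leaf $(w,a)$ to $(w,(w,a))$;
- $\mathrm{dist}_F$ applies the strength $W\times FA\to F(W\times A)$ at the leaves, and then distributes in $Q$.

**Definition 5.5.** A *$\mathcal V$-DTM* is a $\mathcal V$-traversable monad $T$ with a natural transformation $\mathrm{dec}:T\to T^W$ that preserves $\mathrm{ret}$, $\mathrm{join}$, $\mathrm{dec}$ and $\mathrm{dist}$, and is undone by erasing labels.

For $\mathcal V=\mathsf{All}$, these are the axioms of [4], regrouped. If $E$ is scoped and $\mathcal V\subseteq\mathrm{App}(E)$, then $T_E$ inherits the operations and axioms from $T_\Sigma$. We call it a *quotient syntax* for $\mathcal V$.

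**Theorem 5.6.** *For every doctrine $\mathcal V$, the $\mathcal V$-DTMs are, up to isomorphism, the subfunctors of quotient syntaxes for $\mathcal V$ that are closed under the four operations.*

*If $\mathcal V$ is structural, they are exactly the monads $T_E$ with $E$ generated by scope-preserving $\mathcal V$-linear equations. Signatures may be infinite.*

*Proof.* A closed subfunctor inherits the axioms, since functors preserve injections. Conversely, let $T$ be a $\mathcal V$-DTM.

*Embedding the monad.* Put $B=T\mathbb N$ and $\alpha=\mathrm{join}:TB\to B$. Let $Q=T_{E_B}$. By Lemma 3.6 this is a $\mathcal V$-traversable monad whose underlying traversable functor is $Q_{B,B}$. Define
$$h=\Phi_{A,B}(\alpha)\circ\gamma:TA\to QA.$$
It commutes with traversals, because $\gamma$ and $[a,k]\mapsto[a,\alpha k]$ do.

For $F\in\mathcal V$, the equations (5.3) make $\alpha_F=F\alpha\circ\mathrm{dist}_F$ an Eilenberg–Moore algebra structure on $FB$. The definition of $\gamma$ and (5.2) give
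$$h=\alpha_{\Phi_{A,B}}\circ T\eta,\qquad \hat f\circ h=\alpha_F\circ Tf\quad(f:A\to FB). \tag{5.4}$$
Hence $h\circ\mathrm{ret}=\eta$. For $g:A\to TA'$ and $\Phi=\Phi_{A',B}$, the algebra law gives
$$h\circ\mathrm{join}\circ Tg=\alpha_\Phi\circ T(hg)=\widehat{hg}\circ h.$$
The map $\widehat{hg}:QA\to QA'$ evaluates terms under the assignment $hg$, so it is substitution of $hg$. Thus $h$ is a monad morphism.

For $g:A\to\mathbb N$, take $F=\mathrm{Id}$ and $f=\mathrm{ret}\circ g$ in (5.4). This gives $\hat f\circ h=Tg$. These maps are jointly injective by the proof of Theorem 5.3, so $h$ is injective.

*Restoring the decoration.* Let $S$ be a $\mathcal V$-DTM and $j:S\to Q$ a monad morphism that commutes with traversals. Then $\bar j=j\circ\mathrm{dec}:S\to Q^W$ preserves all four operations. Indeed, $\mathrm{dec}:S\to S^W$ does so by definition, and so does the map $S^W\to Q^W$ induced by $j$. In particular $\bar h:T\to Q^W$ preserves them. It is injective because $h$ and $\mathrm{dec}$ are.

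Extend $\Sigma_B$ to $\Sigma$ by adding a unary symbol $\langle w\rangle$ of weight $w$ for each $w\in W$. Let $j:T_\Sigma\to Q$ erase these symbols and take the congruence class. For a $\Sigma_B$-shape $s$, the map $\bar j$ sends $s(\langle w_1\rangle a_1,\dots,\langle w_n\rangle a_n)$ to the class of $s((w_1,a_1),\dots,(w_n,a_n))$. So $\bar j$ is surjective. Since it preserves the four operations, its kernel $E$ is a scoped theory traversed by $\mathcal V$, and $Q^W\cong T_E$. This proves the first claim.

*Structural doctrines.* Regard $T$ as a subfunctor of $T_E$. Let $\Sigma'$ have a symbol for each $\Sigma$-shape $s$ such that all values of $[s]$ lie in $T$. Its arity is the list of leaf weights of $s$. Expanding symbols gives a map $T_{\Sigma'}\to T_E$ that preserves the four operations.

Its image contains $T$ by Lemma 5.2. It is contained in $T$ by induction on terms, since $T$ is closed under $\mathrm{ret}$ and $\mathrm{join}$. So $T$ is a quotient syntax, and Theorem 4.5 completes the proof. ∎

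### 5.3 Species and Nominal Sets

To a structural doctrine associate a category $\mathbb S$ whose objects are the finite ordinals, including $0$, and whose arrows are listed below. An *$\mathbb S$-species* is a pullback-preserving functor $\mathbb S\to\mathbf{Set}$. It is *nonempty* if at least one of its values is.

| Doctrine | Arrows of $\mathbb S$ | $\mathbb S$-species |
|---|---|---|
| $\mathsf{All}$ | identities | unweighted signatures |
| $\mathsf{Com}$ | bijections | Joyal's species [15] |
| $\mathsf{Aff}$ | increasing injections | an ordered analogue of nominal sets |
| $\mathsf{AffCom}$ | injections | nominal sets |

In the first two rows every functor preserves pullbacks. The last row uses the standard equivalence between nominal sets and pullback-preserving functors on finite sets and injections [10, 20].

**Theorem 5.7.** *For structural $\mathcal V$, the category of $\mathcal V$-traversable functors is equivalent to the category of nonempty $\mathbb S$-species.*

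*Proof.* For $\theta:m\to n$ in $\mathbb S$, the map $\theta^*:b\mapsto b\theta$ is a surjective morphism $(-)^n\to(-)^m$. Let $L_T(n)$ be the set of morphisms $(-)^n\to T$, with $\theta$ acting by $\ell\mapsto\ell\theta^*$. By naturality, $\ell$ and its essential arguments are determined by its component $\ell_{\mathbb N}$. Call $\ell$ reduced if expressions with function $\ell_{\mathbb N}$ are.

The action of $\theta$ is injective. Its image consists of the morphisms whose essential arguments lie in the image of $\theta$: such a morphism factors through $\theta^*$, and the factor is a morphism because $\theta^*$ is surjective. Pullbacks in $\mathbb S$ are intersections, so $L_T$ preserves them.

By Theorem 5.3, each element of $TA$ is $\ell(a)$ for some $\ell$, which we may take to be reduced. In particular $L_T$ is nonempty. Suppose $\ell(a)=\ell'(a')$ with $\ell,\ell'$ reduced. By (5.1), $(a,\ell_{\mathbb N})=(a',\ell'_{\mathbb N})$ is a law of $\mathcal V$. Lemma 4.4 then gives
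$$a'=a\theta,\qquad \ell=\ell'\theta^*\qquad\text{for an isomorphism }\theta\text{ of }\mathbb S. \tag{5.5}$$

*Fullness and faithfulness.* Given $\psi:L_T\to L_{T'}$, define $h(\ell(a))=\psi(\ell)(a)$. By (5.5), any two presentations of an element are connected by moves between $(\ell\theta^*,a)$ and $(\ell,a\theta)$. Naturality of $\psi$ therefore makes $h$ well defined. The maps $\ell$ are jointly surjective and each $h\ell$ is a morphism. So $h$ is a morphism, and it is the only one inducing $\psi$.

*Essential surjectivity.* Let $K$ be a nonempty $\mathbb S$-species. Call $p\in K(n)$ *minimal* if it is not in the image of $K\theta$ for any noninvertible $\theta$, and write $K^\circ(n)$ for the set of these elements. Since $K$ preserves pullbacks, it preserves injections and intersections. Hence every element is $K\theta(p)$ with $p$ minimal, uniquely up to an isomorphism of $\mathbb S$. Put
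$$TA=\sum_n\big(K^\circ(n)\times A^n\big)/\mathrm{Aut}_{\mathbb S}(n),$$
where $(K\theta(p),a)$ is identified with $(p,a\theta)$. The container traversal descends, because the groups are trivial unless $\mathcal V$ is commutative.

The assignment $K\theta(p)\mapsto[p,-]\circ\theta^*$ defines a natural transformation $K\to L_T$. Evaluation on injective tuples shows that the morphisms $[p,-]$ are reduced and pairwise distinct. By (5.5), every reduced morphism has this form. The reduced morphisms are the minimal elements of $L_T$. So the transformation is bijective on minimal elements, and uniqueness of the decomposition makes it an isomorphism. ∎

### 5.4 Frobenius Traversals

One might hope to fix $n=2$ in the dichotomy, or to dispense with substructures in the representation theorems. A single family of examples rules out both.

**Theorem 5.8.** *For every prime $p$ there is a doctrine $\mathcal V_p$ that satisfies the $p$th collision law and no earlier one. There is a $\mathcal V_p$-DTM whose underlying traversable functor is not a quotient of a finitary container.*

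*Proof.* Let $UX$ be the set of multisets of size $p$ in $X$. Let $u:X^p\to UX$ be the quotient map, $\Delta:X\to X^p$ the diagonal, and $\iota=u\Delta$. Define $\mathcal V_p$ to consist of the commutative $F$ for which $u^F(x,\dots,x)$ always lies in the image of $F\iota$. This is an equational condition: for a retraction $r$ of $\iota$, it says $u^F(x,\dots,x)=(\iota ru)^F(x,\dots,x)$.

For such $F$, write $u^F(x,\dots,x)=F\iota\,(\varphi_Fx)$. This defines a natural transformation $\varphi_F:F\to F$. Every symmetric $k:X^p\to Y$ factors through $u$, so
$$k^F(x,\dots,x)=F(k\Delta)(\varphi_Fx). \tag{5.6}$$
If $F,G\in\mathcal V_p$, then $u^G$ is symmetric, and (5.6) gives
$$u^{FG}(x,\dots,x)=FG\iota\,\big(F\varphi_G(\varphi_Fx)\big).$$
Since also $\mathrm{Id}\in\mathcal V_p$, the class is a doctrine. Applying (5.6) to $\mathrm{distinct}_p$ and $\bot_p$ gives the $p$th collision law.

Let $\mathbb K$ be a field of characteristic $p$ with more than $p$ elements. Let $FX$ be the vector space with basis $X$, with the bilinear $\otimes$. The multinomial theorem shows that $F\in\mathcal V_p$ and
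$$\varphi_F\Big(\sum\lambda_b\,b\Big)=\sum\lambda_b^p\,b.$$
For $n<p$, take $x$ to be a sum of $n$ distinct basis elements. The coefficient of $\top$ in $\mathrm{distinct}_n^F(x,\dots,x)$ is $n!\ne0$. So no earlier collision law holds.

Now let $Q$ be the syntax of one associative and commutative operation $\mid$, with unit weights. It is a quotient syntax for $\mathcal V_p$. Write $m\cdot t$ for the parallel composition of $m$ copies of $t$, and put
$$TA=\{\,p^j\cdot a : j\ge0,\ a\in A\,\}\subseteq QA.$$
This subfunctor is closed under $\mathrm{ret}$, $\mathrm{join}$ and $\mathrm{dec}$. For $G\in\mathcal V_p$, apply (5.6) to $p$-fold parallel composition and use induction on $j$. We obtain
$$\mathrm{trav}_Gf\,(p^j\cdot a)=G(p^j\cdot-)\big(\varphi_G^{\,j}(fa)\big).$$
So $T$ is also closed under traversal, and is a $\mathcal V_p$-DTM.

If $T$ were a quotient of a container, some morphism $\ell:(-)^n\to T$ would take a value $p\cdot a$. Naturality forces $\ell(b)=p\cdot b_i$ for a fixed $i$. Apply (5.1) in the vector space applicative, with $f$ constantly $x=\lambda b+(1-\lambda)b'$ and $b\ne b'$. Since the coefficients of $x$ sum to $1$, the equation says $\varphi_Fx=x$. Then $\lambda^p=\lambda$ for all $\lambda\in\mathbb K$, which is impossible. ∎

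## 6 Related Work

McBride and Paterson [18] introduced applicatives and traversable functors, and Jaskelioff and Rypacek [14] studied the laws used here. Bird et al. [1] and Jaskelioff and O'Connor [13] showed that functors traversable by all applicatives are finitary containers. The first row of Theorem 5.7 is thus theirs. The map $\gamma$ also comes from [13], where operations polymorphic over a suitable class of functors are recast as coalgebras by means of free objects. Our representation theorems describe the resulting structures for every doctrine. Decorations and DTMs are due to Dunn, Tannen and Zdancewic [4], and the embedding in Theorem 5.6 is a form of Cayley's argument.

Gautam [11] and Grätzer and Lakser [12] connected the equations preserved by powersets with linearity. The first step of Lemma 4.4 adapts the idea, from that tradition, of substituting a set of variables for a variable. Manes and Mulry [17] and Dahlqvist, Parlant and Silva [3] gave sufficient conditions for a monoidal monad to preserve equations. The lifting argument in Theorem 4.5 follows them. Fujii, Tsai, Montacute and Hasuo [9] organize such conditions by Tronin's verbal categories.

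The closest converses are those of Parlant, Rot, Silva and Westerbaan [19]. For monoidal monads, they derive affineness from the preservation of certain equations that drop a variable. They derive relevance, or a weaker $n$-relevance, from particular families of equations that duplicate one. Corollary 4.6 applies to every lax monoidal functor and every theory. Its necessary condition is weaker than relevance, as Theorem 5.8 shows it must be. The dichotomy itself starts from arbitrary laws, without assuming that they express structural rules.

Fiore and Ranchod [7] and Lenke, Milius and Urbat [16] study syntax over categories of substructural contexts. Fiore and Menni [5] relate species to nominal sets, and the decomposition into minimal elements in Theorem 5.7 is standard in that setting. In our account, the category of contexts is obtained from the class of effects. The example in Section 5.4 is modelled on the Frobenius twist of representation theory [8], which sits inside a symmetric power in the same way.

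## 7 Conclusion and Future Work

For functors on nonempty sets, there are exactly four doctrines that contain a name-supplying effect. Their DTMs are the syntaxes presented by the corresponding scope-preserving linear equations. Every other doctrine satisfies a collision law, and its DTMs are still substructures of quotient syntax.

We have not classified the doctrines that satisfy a collision law. Example 3.3 shows that such a classification would contain that of monoid varieties. A more approachable question is to determine the doctrines for which quotients suffice in Theorem 5.6.

Our theories are closed under substitution for leaves. They do not cover α-conversion or scope extrusion, whose statements inspect variable names. Treating those congruences would require combining the present results with an account of binder renaming. Finally, our proofs are classical and have not been mechanized.
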